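# Domain Adaptation with Monotone Transferable Components: Rates and Lower Bounds for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional transferable components (Gong et al., 2016) are features whose distribution within each class changes across domains only in location and scale. We ask what it costs to let each class distort each component by an arbitrary increasing function. We consider $d$ fixed components, $C$ Gaussian source classes, and unknown target class probabilities that are bounded below. Error is the Kolmogorov distance between joint distributions of components and label.

For $d\ge3$ and almost every source, we prove that the distance between joint distributions is at most a source-dependent constant times the distance between marginal distributions, uniformly over all distortions. The minimax rate from $n$ unlabeled target examples is therefore $n^{-1/2}$, with no smoothness or class separation. For $d=2$, no source allows a rate better than $n^{-1/3}$. If the class correlations are distinct and positive, no rate better than $n^{-1/(4C-2)}$ is possible, and this exponent is exact in a submodel where only one component is distorted. For two classes with nonzero correlation and precision entries, we characterize the sources that admit the parametric rate.

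## 1. Introduction

Unsupervised domain adaptation uses labeled source data and unlabeled target data to predict in the target domain. Since only the marginal distribution of the target features is observed, a method must assume something about how the joint distribution changes. It must also ensure that a good fit to the marginal implies a good fit to the joint distribution.

When the label $Y$ causes the features, it is natural to restrict the change within each class. Zhang et al. (2013) allowed class-wise location-scale (LS) changes. Gong et al. (2016) imposed this restriction only on some extracted components, and observed that a component is useful whenever its change can be identified. For two classes, their Theorem 2 bounds the joint discrepancy by the marginal discrepancy times a factor. The factor depends on the angle between the changes in the two classes, and diverges as these changes approach cancellation. The angle cannot be measured without target labels.

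This leaves open how rich the changes can be before near-cancellation becomes unavoidable. Measuring devices can have nonlinear response curves, for instance, and these are not LS changes. Later guarantees use other kinds of information. Wu et al. (2025) learn invariant components from several labeled sources. Kong et al. (2023) and Ng et al. (2026) obtain identifiability from many domains, and Kirchmeyer et al. (2022) handle nonlinear maps under cluster assumptions.

In this paper, we keep a single source and replace LS maps by all increasing maps of each component. For Gaussian classes, the outcome depends on the number of components. With three or more, and under explicit conditions that hold for almost every source, near-cancellation in Kolmogorov distance is impossible. This infinite-dimensional model then has the parametric rate. With two positively correlated components, we construct distortions of size $\varepsilon$ that move the observable distribution by only $O(\varepsilon^{2C-1})$. This gives a minimax lower bound, and shows that the angle cannot be dropped from the bound of Gong et al. once nonlinear changes are allowed. All proofs are in the Supplementary Material.

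## 2. Monotone Transferable Components

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\Phi,\ \varphi$ | standard normal distribution function and density |
| $R_c,\ \Omega_c$ | correlation matrix of source class $c$, and its inverse |
| $\Phi_c,\ \varphi_c$ | distribution function and density of $N(0,R_c)$ |
| $R_{c\mid j}$ | correlation matrix of the other coordinates of $N(0,R_c)$, given coordinate $j$ |
| $\Theta_{cj}$ | $\Omega_c-e_je_j^\top$ |
| $\lVert\cdot\rVert$ | supremum norm |

### 2.1. The Model

Let $X\in\mathbb R^d$, $d\ge2$, be the components extracted by a fixed projection, and let $Y\in\{1,\dots,C\}$, $C\ge2$. In the source domain, each class is a nondegenerate Gaussian.

**Definition 1.** The components are *monotone transferable* if target class $c$ is the image of source class $c$ under $x\mapsto(T_{c1}(x_1),\dots,T_{cd}(x_d))$, where the $T_{cj}$ are strictly increasing.

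Equivalently, target class $c$ has distribution function
$$G_c(x)=\Phi_c\big(u_{c1}(x_1),\dots,u_{cd}(x_d)\big),\qquad u_{cj}=\Phi^{-1}\circ F_{cj},$$
where the margins $F_{cj}$ are arbitrary continuous distribution functions. Each class thus keeps its Gaussian copula.

Fix $0<\eta\le1/C$. Let $\mathcal P$ be the set of all such joint laws of $(X,Y)$ with class probabilities $\pi_c\ge\eta$. We observe $n$ independent examples from
$$H_P=\sum_c\pi_cG_c .$$

### 2.2. Loss and Estimator

We use the loss and minimax risk
$$D(P,P')=\max_c\|\pi_cG_c-\pi'_cG'_c\|,\qquad \mathcal M_n=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,D(\hat P,P).$$
The loss bounds the error in every class probability. It also controls prediction: the error rates of an axis-aligned decision tree with $k$ leaves under $P$ and $P'$ differ by at most $2^dk\,D(P,P')$.

The $R_c$ are treated as known, and constants may depend on them and on $\eta$. The *matching estimator* chooses $\hat P\in\mathcal P$ to minimize $\|H_{\hat P}-\hat H_n\|$ to within $1/n$, where $\hat H_n$ is the empirical distribution function.

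### 2.3. Assumptions on the Source

Call symmetric matrices $A,B$ *scale equivalent* if $B=\Lambda A\Lambda$ for a positive diagonal matrix $\Lambda$.

**A1:** All entries of every $R_c$ and $\Omega_c$ are nonzero.

**A2:** For each $j$, the matrices $R_{1|j},\dots,R_{C|j}$ are distinct.

**A3:** There are no classes $c_1,\dots,c_d$ for which $\Theta_{c_11},\dots,\Theta_{c_dd}$ are all scale equivalent.

Assumption A2 always fails for $d=2$, since every $R_{c|j}$ is then the number $1$.

**Lemma 1.** *Let $d\ge3$. Then A1–A3 hold for Lebesgue almost every $(R_1,\dots,R_C)$. If $C<d$, then A1 implies A3.*

The proof is in Section S1.

## 3. Theoretical Analysis

The first theorem bounds the joint discrepancy by the marginal one, with a constant that does not depend on the distortions.

**Theorem 1.** *Let $d\ge3$ and assume A1–A3. There is a finite $\kappa=\kappa(R_1,\dots,R_C,\eta)$ such that*
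$$D(P,P')\le\kappa\,\|H_P-H_{P'}\|\qquad\text{for all }P,P'\in\mathcal P.\tag{1}$$
*Consequently $\mathcal M_n\asymp n^{-1/2}$, and the matching estimator attains this rate.*

The proof is in Sections S2–S4. The margins need not be differentiable, and the far tail of one class may lie in the bulk of another, so an ordinary inverse function theorem does not apply. We instead magnify a hypothetical near-cancellation until it becomes an exact identity. We then replace the irregular functions in that identity by analytic ones, and exclude it using a theorem of Ax (1971). The argument gives no explicit value for $\kappa$.

**Remark.** Suppose the $R_c$ are estimated from source data with a small error $\delta$. Then each $\Phi_c$ changes uniformly by $O(\delta)$, so (1) gives risk $O(n^{-1/2}+\delta)$. The theorem also covers classes that are finite Gaussian mixtures, provided the collection of all mixture components satisfies A1–A3. One treats each mixture component as a class.

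Without A2, the rate drops by a power of $n$.

**Theorem 2.** *Let $d\ge2$. If A2 fails, then $\mathcal M_n\gtrsim n^{-1/3}$, even when $\pi$ is known.*

The proof is in Section S5. Together with Lemma 1 and Theorem 1, it gives an exact criterion.

**Corollary 1.** *Assume A1, and let $C=2$ or $C<d$. Then $\mathcal M_n\asymp n^{-1/2}$ if A2 holds, and $\mathcal M_n\gtrsim n^{-1/3}$ otherwise.*

With two components, the exponent also deteriorates with the number of classes. A bivariate Gaussian class with correlation $\rho_c>0$ is an LS transform of $(Z,Z+\xi)$, where $\xi\sim N(0,1)$ and $Z\sim N(0,\rho_c^2/(1-\rho_c^2))$ are independent. For a compact interval $I$ and a fixed $\pi$, let $\mathcal P_I\subset\mathcal P$ consist of the laws in which class $c$ is distributed as
$$(T_c(Z),\ Z+\xi),\tag{2}$$
with $T_c$ an increasing homeomorphism equal to the identity outside $I$. Within $\mathcal P_I$, the second component is conditionally invariant.

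**Theorem 3.** *Let $d=2$ and let $\rho_1,\dots,\rho_C$ be distinct.*

*(a) If $m\ge2$ of the correlations are all positive or all negative, then $\mathcal M_n\gtrsim n^{-1/(4m-2)}$, even when $\pi$ is known.*

*(b) If all the correlations are positive, then for every $\pi$ there is an interval $I$ such that the minimax risk over $\mathcal P_I$ is of exact order $n^{-1/(4C-2)}$.*

The proof is in Section S6.

## 4. Relation to Mixture Models

Lopez-Paz et al. (2012) used copulas to transfer dependence between domains. Mixtures with parametric copulas and nonparametric margins were studied by Mazo & Averyanov (2019) and Levine & Mazo (2024), who developed estimation algorithms. Liu (2026) proved linear independence for several copula families, which addresses mixtures whose classes share their margins. We know of no published uniform linear bound such as (1) for Gaussian copulas with unrestricted class-specific margins.

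Three coordinates are also the threshold for mixtures with independent coordinates (Hall & Zhou, 2003; Allman et al., 2009). Those results use product structure, which is absent here.

The exponent $1/(4C-2)$ is known from mixtures whose $C$ components may merge (Heinrich & Kahn, 2018; Wu & Yang, 2020). Our proof of Theorem 3 borrows moment matching, Hermite denoising and polynomial comparison from that literature. In our setting the classes are fixed and distinct, and the slow rate arises because their *conditional* laws coincide. The idea of proving a linear bound by normalizing a sequence of counterexamples is also standard for parametric mixtures (compare Chen, 1995).

## 5. Examples

### 5.1. Adding a Third Component

Let all pairwise correlations in class $c$ equal $\rho_c$, with distinct $\rho_c\in(0,1)$. Take $d\ge3$. Then A1 holds, and A2 holds because the conditional correlations are $\rho_c/(1+\rho_c)$.

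To check A3, note that $\iota_{kl}(\Theta)=\Theta_{kl}^2/(\Theta_{kk}\Theta_{ll})$ is preserved by scale equivalence. Every $\Theta_{c1}$ has $\iota_{13}>\iota_{23}$, while every $\Theta_{c2}$ has the reverse inequality.

The minimax risk for this source is therefore of order $n^{-1/2}$ with three components, and at least of order $n^{-1/(4C-2)}$ with two. For ten classes, the exponents are $1/2$ and $1/38$.

### 5.2. The Angle between Class Changes

Take $C=d=2$, and use the laws $P^{-\varepsilon}$ and $P^{\varepsilon}$ of Section S6 as the two domains. Let $\Delta_c$ be the Gaussian-kernel embedding of the change in weighted class $c$.

After division by $\varepsilon$, each of these changes converges in $L^1$ to a nonzero function. The embedding is injective, so both $\Delta_c$ have norm of order $\varepsilon$. By (7), $\Delta_1+\Delta_2$ has norm $O(\varepsilon^3)$. The angle of Gong et al. is thus within $O(\varepsilon^2)$ of a straight angle. The squared joint discrepancy is of order $\varepsilon^2$, while the squared marginal discrepancy is $O(\varepsilon^6)$.

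## 6. Conclusion

For almost every Gaussian source with at least three fixed components, location-scale changes can be replaced by arbitrary increasing distortions while keeping the parametric rate. With two components this is impossible, and the best exponent tends to zero as the number of classes grows. We have not determined the exact exponent in the unrestricted two-component model. We also do not address learning the projection or computing the matching estimator efficiently.

## References

Allman, E., Matias, C., and Rhodes, J. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37, 2009.

Ax, J. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Chen, J. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23, 1995.

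Gong, M., Zhang, K., Liu, T., Tao, D., Glymour, C., and Schölkopf, B. Domain adaptation with conditional transferable components. *ICML*, 2016.

Hall, P. and Zhou, X.-H. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 31, 2003.

Heinrich, P. and Kahn, J. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 46, 2018.

Kirchmeyer, M., Rakotomamonjy, A., de Bézenac, E., and Gallinari, P. Mapping conditional distributions for domain adaptation under generalized target shift. *ICLR*, 2022.

Kong, L., et al. Partial identifiability for domain adaptation. arXiv:2306.06510, 2023.

Levine, M. and Mazo, G. A smoothed semiparametric likelihood for estimation of nonparametric finite mixture models with a copula-based dependence structure. *Comput. Statist.*, 2024.

Liu, Y. Bayesian heterogeneous copula mixtures with nonparametric margins: consistency, identifiability and tail asymmetry in physical fitness data. arXiv:2610.08317, 2026.

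Lopez-Paz, D., Hernández-Lobato, J. M., and Schölkopf, B. Semi-supervised domain adaptation with non-parametric copulas. *NIPS*, 2012.

Mazo, G. and Averyanov, Y. Constraining kernel estimators in semiparametric copula mixture models. *Comput. Statist. Data Anal.*, 138:170–189, 2019.

Ng, I., Li, Y., Li, Z., Zheng, Y., Chen, G., and Zhang, K. A general representation-based approach to multi-source domain adaptation. arXiv:2604.23790, 2026.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wu, K., Chen, Y., Ha, W., and Yu, B. Prominent roles of conditionally invariant components in domain adaptation: theory and algorithms. *JMLR*, 26, 2025.

Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

Zhang, K., Schölkopf, B., Muandet, K., and Wang, Z. Domain adaptation under target and conditional shift. *ICML*, 2013.

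---

# Supplementary Material

For $Z\sim N(0,R_c)$, write
$$K_{cj}(v)=\Pr(Z_k\le v_k\text{ for all }k\ne j\mid Z_j=v_j).$$
This is a fixed nondegenerate Gaussian distribution function, evaluated at the *arguments* $v_k-(R_c)_{kj}v_j$, $k\neq j$. It is therefore Lipschitz, and unchanged when a multiple of $R_ce_j$ is added to $v$.

Differentiating $K_{cj}$ once in each $v_k$, $k\neq j$, gives $\varphi_c(v)/\varphi(v_j)$, which is proportional to $\exp(-v^\top\Theta_{cj}v/2)$. The matrix $\Theta_{cj}$ annihilates $R_ce_j$, and deleting its $j$th row and column leaves a positive definite matrix. Hence its kernel is spanned by $R_ce_j$. Under A1 we have $(\Omega_c)_{jj}>1$, so the diagonal of $\Theta_{cj}$ is positive.

We use the following classical fact.

**(E)** Exponentials of polynomials with pairwise nonconstant differences are linearly independent over the polynomials, on any open box.

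## S1. Proof of Lemma 1

Assume A1, and suppose $\Theta_{cj}=\Lambda\Theta_{ck}\Lambda$ with $j\ne k$. The off-diagonal entries give $\Lambda_{aa}\Lambda_{bb}=1$ for all $a\ne b$. Since $d\ge3$, this forces $\Lambda=I$, which contradicts the diagonal entries. A violation of A3 therefore needs $d$ distinct classes. This proves the second claim.

Such a violation also requires $\iota_{12}(\Theta_{c_11})=\iota_{12}(\Theta_{c_33})=\iota_{12}(\Omega_{c_3})$, with $\iota$ as in Section 5.1. The right side is a nonconstant rational function of $R_{c_3}$, and the left side does not involve $R_{c_3}$. So the equality holds only on a null set. The same reasoning, applied to a squared conditional correlation, handles A2. Finally, A1 fails only on zero sets of nonzero polynomials. ∎

## S2. Three Auxiliary Lemmas

**Lemma 2 (analytic substitution).** *Let $\Psi$ be real analytic on $\mathbb R^{m_1}\times\dots\times\mathbb R^{m_d}$. Let $U_k:I_k\to\mathbb R^{m_k}$ be arbitrary maps on nondegenerate intervals, with $\Psi(U_1(t_1),\dots,U_d(t_d))\equiv0$. Then there are uncountable sets $A_k\subset I_k$ and analytic curves $\gamma_k:\mathbb R\to\mathbb R^{m_k}$ such that:*

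1. *$\Psi(\gamma_1(t_1),\dots,\gamma_d(t_d))\equiv0$;*
2. *an affine function vanishes on $\gamma_k$ if and only if it vanishes on $U_k(A_k)$.*

*Proof.* Among connected analytic submanifolds of $\mathbb R^{m_k}$ with uncountable preimage under $U_k$, choose $M_k$ of least dimension. Put $A_k=U_k^{-1}(M_k)$.

Let $f\not\equiv0$ be analytic on $M_k$. In a chart, each zero of $f$ lies in a set $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. The zero set is thus covered by countably many connected analytic submanifolds of smaller dimension, so its preimage is countable. Consequently, an analytic function on $M_k$ that vanishes on $U_k(A_k)$ vanishes identically. Applying this to one factor at a time gives $\Psi=0$ on $\prod_kM_k$.

Take a chart of $M_k$ analytically diffeomorphic to a Euclidean space. The affine functions form a finite-dimensional space. So the chart contains finitely many points such that any affine function vanishing at them vanishes on the chart, and hence on $M_k$. Let $\gamma_k$ be a curve through these points that is polynomial in the chart. ∎

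Let $\mathcal A$ be the algebra of finite sums of products $g_1(t_1)\cdots g_d(t_d)$, with each $g_k$ analytic on $\mathbb R$. Call $f\in\mathcal A$ *additive* if $\partial_k\partial_lf\equiv0$ for all $k\ne l$. In that case $e^f\in\mathcal A$.

**Lemma 3 (separation).** *If $f_1,\dots,f_r\in\mathcal A$ and no difference $f_i-f_{i'}$ with $i\neq i'$ is additive, then $e^{f_1},\dots,e^{f_r}$ are linearly independent over $\mathcal A$.*

*Proof.* We start with a standard reduction from differential algebra. Take a shortest nontrivial relation over the fraction field of $\mathcal A$. After renumbering, write it as $1+\sum_{i\ge2}Q_ie^{g_i}=0$, where $g_i=f_i-f_1$ and $Q_i\neq0$. Every partial derivative of this relation is a shorter relation, so all its coefficients vanish. Hence $Q_2e^{g_2}$ is a nonzero constant. With $g=g_2$, we obtain $Qe^g=S$ for some nonzero $Q,S\in\mathcal A$.

Choose $k\ne l$ and a point where $Q\,\partial_k\partial_lg\ne0$. Freeze the other variables. Call the two remaining variables $(s,t)$, and the point $(s_0,t_0)$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the finitely many functions of $t$ that occur in $g$, $Q$ and $S$. For all $s$ near $s_0$, both $g(s,\cdot)$ and $e^{g(s,\cdot)}$ belong to $\mathbb F$.

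The values $\partial_tg(s,t_0)$ fill an interval. For any $m$, we can therefore choose $s_1,\dots,s_m$ at which these values are linearly independent over $\mathbb Q$. The series $y_i(t)=g(s_i,t_0+t)-g(s_i,t_0)$ are then linearly independent over $\mathbb Q$.

The theorem of Ax (1971) states that if $y_1,\dots,y_m\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb C$. For large $m$, this contradicts the finite generation of $\mathbb F$. ∎

**Lemma 4 (uniform linearization).** *Let $u,u'\in\mathbb R^d$ satisfy $|\Phi(u'_j)-\Phi(u_j)|\le\varepsilon$ for all $j$. Put $L=-\Phi^{-1}(\varepsilon)$. Let $\bar u_j$ be $u_j$ clipped to $[-L,L]$, and let $u^{(j)}$ be $u$ with only its $j$th entry clipped. As $\varepsilon\to0$, uniformly in $u$ and $u'$,*
$$\Phi_c(u')-\Phi_c(u)=\sum_j\big(\Phi(u'_j)-\Phi(u_j)\big)K_{cj}(u^{(j)})+o(\varepsilon).$$

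*Proof.* Change one coordinate at a time. The $j$th increment is $\int_{\Phi(u_j)}^{\Phi(u_j')}K_{cj}(\tilde u)\,d\tau$, where $\tilde u_j=\Phi^{-1}(\tau)$ and $\tilde u_k\in\{u_k,u_k'\}$ for $k\ne j$. Values of $\tau$ outside $J=[\varepsilon/L,1-\varepsilon/L]$ contribute $o(\varepsilon)$. It suffices to show that $K_{cj}(\tilde u)-K_{cj}(u^{(j)})=o(1)$ for the remaining $\tau$.

Both $\tau$ and $\Phi(\bar u_j)$ lie in $J$, and they differ by at most $2\varepsilon$. Increments of $\Phi^{-1}$ are largest at the ends of $J$. Mills' inequality gives $(\Phi^{-1})'(\tau)\le1/(\tau|\Phi^{-1}(\tau)|)$ for $\tau<1/2$. Therefore
$$|\tilde u_j-\bar u_j|\le\Phi^{-1}(\varepsilon/L+2\varepsilon)-\Phi^{-1}(\varepsilon/L)\le\frac{\log(1+2L)}{|\Phi^{-1}(3\varepsilon)|}\to0 .$$
So we may replace $\tilde u_j$ by $\bar u_j$.

Replacing $\tilde u_k$ by $u_k$ then costs at most the probability, given $Z_j=\bar u_j$, that $Z_k$ lies between $u_k$ and $u'_k$. Choose $r$ with $|(R_c)_{kj}|<r<1$. The conditional probability of $|Z_k|>rL$ tends to zero uniformly. The part of the interval inside $[-rL,rL]$ has length at most $\varepsilon/\varphi(rL)\le\varphi(L)/\varphi(rL)\to0$, and the conditional density is bounded. ∎

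## S3. Excluding Cancellation in the Limit

Let $B=I_1\times\dots\times I_d$ be a box. A *term* is a function on $B$ of one of two forms:
$$\text{type }(c,0):\quad b\,\Phi_c(v(t)),\qquad\qquad\text{type }(c,j),\ j\geq 1:\quad a(t_j)\,K_{cj}(v(t)).$$
Here $v(t)=(v_1(t_1),\dots,v_d(t_d))$, each $v_k$ is real-valued and nondecreasing, and $|a|,|b|\le1$. Each term has its own $v$. The arguments of a term of type $(c,0)$ are the $v_k$.

In the next lemma, limits are pointwise limits in $[-\infty,\infty]$ along a fixed free ultrafilter, so they always exist. No measurability is needed.

**Lemma 5.** *Let $d\ge3$ and assume A1–A3. Let $E_n$ be sums of terms with a fixed list of types, containing each type $(c,0)$ at most twice and every other type at most once. Suppose $E_n\to0$ on $B$.*

*(i) Suppose a term of type $(c,0)$ has limits $b\ne0$ and $v(t)=t$. Then there is a second term of type $(c,0)$, and its coefficient tends to $-b$. For each $k$, its $k$th argument tends to $t_k$ at some $t_k\in I_k$.*

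*(ii) No term of type $(c,j)$, $j\ge1$, has finite limits $a,v$ with all of these properties: $a$ is nowhere zero, $v_k$ is injective for each $k\ne j$, and at least one of $a,v_j$ is injective.*

*Proof.* **Step 1: an analytic identity.** Each limiting argument depends on at most two variables and is monotone in each. After reflecting a variable if necessary, it is nondecreasing in both. Two points on the diagonal of its rectangle share the same status ($-\infty$, finite, or $+\infty$), and so does the rectangle between them. Shrinking $B$ finitely often, we may assume that every limiting argument has constant status.

A finite limiting argument is a sum of functions of one variable. If a term has an infinite argument, its limit is zero or does not involve one of the variables. Call the other terms *full*.

For a full term of type $(c,j)$, $j\geq1$, subtract $v_j(t_j^0)R_ce_j$ from $v$ before taking limits, where $t_j^0\in I_j$ is fixed. This leaves the term unchanged. Since $(R_c)_{kj}\ne0$, all its $v_k$ now have finite nondecreasing limits.

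Collect all the one-variable functions of $t_k$ in a vector $U_k(t_k)$. The limiting identity has the form required by Lemma 2, so we may substitute analytic curves for the $U_k$. From now on, $a$ and $v_k$ denote the substituted functions. Part 2 of Lemma 2 has three consequences:

- A function that was injective is now nonconstant.
- A function that was nowhere zero is not identically zero.
- Any affine relation between two nonconstant functions $v_k$, from different terms, has positive slope. This is because the same relation holds on $A_k$, where both are nondecreasing and nonconstant.

**Step 2: grouping.** Call a full term of type $(c,0)$ *active* if $b\ne0$ and all its $v_k$ are nonconstant. Call a full term of type $(c,j)$, $j\ge1$, *active* if $a\not\equiv0$, the $v_k$ with $k\ne j$ are nonconstant, and $a,v_j$ are not both constant. The terms described in (i) and (ii) are active.

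Apply $\partial_1\cdots\partial_d$ to the identity. Only active terms remain, and they become
$$b\,\varphi_c(v)\prod_kv_k'\qquad\text{or}\qquad\partial_j\!\left[a\,\frac{\varphi_c(v)}{\varphi(v_j)}\right]\prod_{k\ne j}v_k' .$$
Each is an element of $\mathcal A$ times $e^f$, where $f=-\sum_{k<l}(\Omega_c)_{kl}v_kv_l$. Group the terms whose exponents $f$ differ by an additive function. By Lemma 3, each group sums to zero. Within a group, the functions
$$(\Omega_c)_{kl}\,v_k'(t_k)\,v_l'(t_l),\qquad k\ne l,\tag{3}$$
are the same for all terms.

**Step 3: groups with a constant $v_j$.** Suppose a group contains a term of type $(c,j)$ with $v_j$ constant. By A1, (3) vanishes identically exactly for the pairs containing $j$. Since $d\ge3$, every term in the group has a type $(c',j)$ with this same $j$, and has constant $v_j$.

By (3), the functions $v_k$, $k\ne j$, of all these terms are increasing affine functions of common functions $z_k$. On a small box, the $z_k$ serve as coordinates. The group identity then says that a combination of Gaussian densities in $(z_k)_{k\ne j}$, with coefficients $a'(t_j)$, is zero. These densities have correlation matrices $R_{c'|j}$, which are distinct by A2. By (E), every $a'$ vanishes. This contradicts activity, so no such group exists.

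**Step 4: the other groups.** Now all the $v_k$ in the group are nonconstant. By (3), they are increasing affine functions of common functions $z_1,\dots,z_d$. Use these as coordinates on a small box. The group identity becomes
$$\sum b\,p(z)+\sum_{c,j}\frac{\partial}{\partial z_j}\Big[B_{cj}(z_j)\,e^{q(z)}\,m_{cj}(z_{-j})\Big]=0.\tag{4}$$
The notation is as follows.

- The first sum runs over the terms of types $(c,0)$, and $p$ is the Gaussian probability density in $z$ belonging to the term.
- The form $q=\sum_{k<l}q_{kl}z_kz_l$ is common to the group, and all $q_{kl}\ne0$.
- Each $m_{cj}$, and each $e^{-q}p$ up to a constant, is a product of one-variable factors $\exp(-\alpha z_k^2+\beta z_k)$ with $\alpha>0$.
- $B_{cj}$ is the term's function $a$ times a positive function of $z_j$.

Let $\mathcal N_k$ be the finite set of such factors in $z_k$. Put $V_k=\operatorname{span}\{\nu,\ z_k\nu:\nu\in\mathcal N_k\}$.

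Fix $j$ and divide (4) by $e^q$. The terms with index $j$ contribute
$$\sum_c\big(B_{cj}'+B_{cj}\,\partial_jq\big)m_{cj}.$$
For fixed $z_{-j}$, every other term lies in $V_j$.

The $m_{cj}$ are distinct for distinct $c$. Indeed, equality would make the submatrices of $\Omega_c$ and $\Omega_{c'}$ without row and column $j$ scale equivalent, contrary to A2. Also, $\partial_jq$ is a nonzero linear form in $z_{-j}$. By (E), the functions $m_{cj}$ and $(\partial_jq)m_{cj}$ are linearly independent. Evaluating at suitable points $z_{-j}$ shows that both $B_{cj}$ and $B_{cj}'$ lie in $V_j$.

The derivative of $z_j\nu$ contains a nonzero multiple of $z_j^2\nu$. By (E) again, $B_{cj}$ lies in the span of $\mathcal N_j$. Expanding each $B_{cj}$, we rewrite (4) as
$$\sum_N\Big(b_N+\sum_j\lambda_{jN}\,\partial_j\Big)N=0,$$
where $N$ ranges over distinct functions $e^q\prod_k\nu_k$, $\nu_k\in\mathcal N_k$, and the coefficients are constants. Since the $m_{cj}$ are distinct, at most one class contributes to each $\lambda_{jN}$.

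By (E), each polynomial $b_N+\lambda_N\cdot\nabla\log N$ is zero. In particular $\Theta_N\lambda_N=0$, where $\Theta_N=-\nabla^2\log N$.

Suppose $\lambda_{jN}\ne0$, with class $c$ contributing. Then $N$ agrees with $\varphi_c(v)/\varphi(v_j)$ up to a factor depending only on $z_j$. Hence
$$\Theta_N=\Lambda\Theta_{cj}\Lambda+\tau e_je_j^\top$$
for a positive diagonal $\Lambda$ and a real $\tau$. The determinant of this matrix is $\tau$ times a positive minor. As $\Theta_N$ is singular, $\tau=0$.

It follows that $\lambda_N$ is a multiple of $\Lambda^{-1}R_ce_j$, so by A1 all its entries are nonzero. The same argument therefore applies to every index $k$, and shows that $\Theta_N$ is scale equivalent to some $\Theta_{c_kk}$ for each $k$. This contradicts A3.

Thus all $\lambda_{jN}$ vanish, and so do all $B_{cj}$. There is no active term of type $(c,j)$ with $j\ge1$, which proves (ii).

All $b_N$ vanish as well. The term in (i) must therefore share its density $p$ with another term. Equal Gaussian densities have equal correlations, means and variances. So the other term has the same class (the $R_c$ are distinct by A2) and the same functions $v_k$. The two coefficients sum to zero. By Lemma 2, the original limits $v_k$ agree on $A_k$. This proves (i). ∎

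## S4. Proof of Theorem 1

For $P,P'\in\mathcal P$, let $\varepsilon$ be the largest of the numbers $|\pi_c-\pi_c'|$ and $\|F_{cj}-F'_{cj}\|$. A copula is 1-Lipschitz in each variable, so $D(P,P')\le(d+1)\varepsilon$. If (1) fails, there is a sequence of pairs with $\varepsilon>0$ and
$$\|H_P-H_{P'}\|/\varepsilon\to0 .\tag{5}$$
We suppress the sequence index. Mix every margin with $\Phi$, giving $\Phi$ a positive weight $o(\varepsilon)$. This preserves (5) and makes every $u_{cj}$ and $u'_{cj}$ a homeomorphism of $\mathbb R$.

**Step 1: $\varepsilon\to0$ along a subsequence.** Fix $c$, and put $x_k(t_k)=u_{ck}^{-1}(t_k)$. The function $(H_P-H_{P'})(x(t))$ is a sum with two terms of each type $(c',0)$, and it tends to zero. Apply Lemma 5(i) on an arbitrary box.

We obtain $\pi_c'-\pi_c\to0$. We also obtain $F'_{ck}(x_k(t))\to\Phi(t)=F_{ck}(x_k(t))$ for a dense set of $t\in\mathbb R$. Given $\delta>0$, choose finitely many such $t$ whose values $\Phi(t)$ cut $[0,1]$ into pieces shorter than $\delta$. Monotonicity then gives $\lim\|F_{ck}'-F_{ck}\|\le\delta$. Hence $\varepsilon\to0$ along the ultrafilter, and we pass to a subsequence on which $\varepsilon\to0$.

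**Step 2: linearization.** Put
$$b_c=(\pi_c'-\pi_c)/\varepsilon,\qquad a_{cj}=\pi_c'\,(F'_{cj}-F_{cj})/\varepsilon.$$
By Lemma 4 and (5),
$$E(x)=\sum_cb_c\,\Phi_c(u_c(x))+\sum_{c,j}a_{cj}(x_j)\,K_{cj}\big(u_c^{(j)}(x)\big)\to0\tag{6}$$
uniformly in $x$. For any nondecreasing maps $x_k:[0,1]\to\mathbb R$, which may depend on the sequence index, Lemma 5 applies to $E(x(t))$. Each type now occurs once.

Along a subsequence, either $|b_c|=1$ for a fixed $c$, or $\|a_{cj}\|\ge\eta$ for a fixed $(c,j)$. In the first case, taking $x_k=u_{ck}^{-1}$ contradicts Lemma 5(i).

**Step 3: the second case.** The function $a_{cj}$ is continuous and vanishes at infinity. Choose $x^*$ with $|a_{cj}(x^*)|\ge\eta$. Let $y^*>x^*$ be the first point where $|a_{cj}|=\eta/2$, and put $w=\bar u_{cj}(x^*)$. For $k\ne j$, define $x_k$ by
$$u_{ck}(x_k(t))=(R_c)_{kj}\,w+t .$$
After subtracting $wR_ce_j$, the term of type $(c,j)$ has $v_k(t)=t$ for $k\ne j$, and $v_j(t)=\bar u_{cj}(x_j(t))-w$. Along a further subsequence, one of two alternatives holds.

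- $\bar u_{cj}(y^*)-w\ge h$ for a fixed $h>0$. Let $x_j(t)$ be the first point of $[x^*,y^*]$ where $\bar u_{cj}=w+ht$. Then $v_j(t)=ht$ and $|a|\ge\eta/2$.
- $\bar u_{cj}(y^*)-w\to0$. Let $x_j(t)$ be the first point of $[x^*,y^*]$ where $|a_{cj}|=\eta(1-t/2)$. Then $v_j\to0$, and the limit of $a$ is injective and nowhere zero.

In both alternatives $x_j$ is nondecreasing, and Lemma 5(ii) is contradicted. This proves (1).

**The rate.** The matching estimator satisfies $\|H_{\hat P}-H_P\|\le2\|\hat H_n-H_P\|+1/n$. It can be chosen measurably from a countable dense subset of $\mathcal P$. Orthants form a VC class, so $\mathbb E\|\hat H_n-H_P\|=O(n^{-1/2})$ uniformly in $P$. Now (1) gives the upper bound.

For lower bounds we use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If the observable laws of $P$ and $P'$ have $\chi^2$ divergence $O(1/n)$, then the minimax risk is at least a constant times $D(P,P')$. Taking all classes Gaussian and translating one by $n^{-1/2}$ gives $\mathcal M_n\gtrsim n^{-1/2}$. ∎

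## S5. Proof of Theorem 2

Suppose $R_{1|1}=R_{2|1}$, and write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Choose centered Gaussian versions of classes 1 and 2 in which $x$ is standard normal. Rescale the other coordinates so that the two conditional covariances agree. The conditional densities then satisfy $q_1(y\mid0)=q_2(y\mid0)=:q(y)$. Keep $\pi$ and all other classes fixed.

Let $\zeta$ be smooth and supported in $[-1,1]$, with $\zeta(0)=1$. Put $h(x)=\varepsilon\zeta(x/(M\varepsilon))$, where the constant $M$ is large enough that $|h'|\le\eta\varphi(1)/2$. With $s_1=1$ and $s_2=-1$, define $P^\pm$ by replacing the first margins of these two classes with
$$F_{c1}^\pm=\Phi\pm s_ch/\pi_c .$$
For small $\varepsilon$, these margins have densities at least $\varphi/2$. Evaluating them at $0$ gives $D(P^+,P^-)\ge2\varepsilon$.

Set $\Gamma_c(s,y)=\int_{1/2}^sq_c(y\mid\Phi^{-1}(\tau))\,d\tau$. Class $c$ has density $\frac{d}{dx}\Gamma_c(F_{c1}^\pm(x),y)$. So the observable densities differ by $\frac d{dx}A(x,h(x),y)$, where
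$$A(x,h,y)=\sum_{c=1}^2\pi_c\Big[\Gamma_c\big(\Phi(x)+s_ch/\pi_c,\,y\big)-\Gamma_c\big(\Phi(x)-s_ch/\pi_c,\,y\big)\Big].$$
We have $A(x,0,y)=0$ and $\partial_hA(0,0,y)=2q_1(y\mid 0)-2q_2(y\mid0)=0$. Thus the gradient of $A$ in $(x,h)$ vanishes at the origin. Near the origin, its second derivatives in $(x,h)$ are bounded by $Ke^{K|y|}q(y)$ for a constant $K$.

The difference of the densities is therefore $O(\varepsilon e^{K|y|}q(y))$, and it is supported on $|x|\le M\varepsilon$. On that strip, after enlarging $K$, both densities are at least $K^{-1}e^{-K|y|}q(y)$. Their $\chi^2$ divergence is thus $O(\varepsilon^3)$. Take $\varepsilon=n^{-1/3}$ in the two-point bound. ∎

## S6. Proof of Theorem 3

**Lower bound.** Reflecting the second coordinate and renumbering if necessary, assume $\rho_1,\dots,\rho_m>0$. Represent these classes as in (2), and let $f_c$ be the density of $Z$ in class $c$. Keep $\pi$ and the other classes fixed.

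For each $w\in(0,\infty)^m$, the Borsuk–Ulam theorem gives a unit vector $\alpha\in\mathbb R^m$ solving the $m-1$ odd equations
$$\sum_{c\le m}w_c\,\alpha_c^k=0,\qquad k=1,3,\dots,2m-3 .$$
By semialgebraic choice and stratification (Bochnak et al., 1998), $\alpha(w)$ can be chosen smooth on each piece of a finite partition into semialgebraic manifolds.

The curve $w(z)=(\pi_cf_c(z))_{c\le m}$ is analytic. The finitely many polynomials defining the partition therefore have constant signs along it on some interval, and there the curve stays in one piece. So $\alpha(w(z))$ is smooth on a nondegenerate compact interval $I$.

Let $\zeta\not\equiv0$ be smooth and supported in the interior of $I$. Put
$$a_c(z)=\zeta(z)\,\alpha_c(w(z)),\qquad T_c^\varepsilon(z)=z+\varepsilon a_c(z).$$
For small $|\varepsilon|$, these maps are increasing diffeomorphisms and define a law $P^\varepsilon\in\mathcal P$. The derivative of the first margin of class $c$ at $\varepsilon=0$ is $-a_cf_c$. This is not identically zero for at least one $c$, so $D(P^\varepsilon,P^{-\varepsilon})\gtrsim\varepsilon$ for small $\varepsilon>0$.

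The contribution of the first $m$ classes to the observable density is
$$p^\varepsilon(x,y)=\sum_{c\le m}\pi_c\,f_c(S_c(x))\,\varphi(y-S_c(x))\,S_c'(x),\qquad S_c=(T_c^\varepsilon)^{-1}.$$
It does not depend on $\varepsilon$ for $x\notin I$. For $x\in I$ and a suitable constant $K$, it is at least $K^{-1}e^{-K|y|}\varphi(y)$, and its $\varepsilon$-derivatives up to order $2m-1$ are bounded by $Ke^{K|y|}\varphi(y)$.

For a test function $\psi$,
$$\int\psi\,p^\varepsilon=\sum_{c\le m}\pi_c\iint\psi(z+\varepsilon a_c(z),y)\,f_c(z)\,\varphi(y-z)\,dz\,dy.$$
Differentiating in $\varepsilon$ and integrating by parts gives
$$\partial_\varepsilon^k\,p^\varepsilon\big|_{\varepsilon=0}=(-\partial_x)^k\Big[\varphi(y-x)\sum_{c\le m}\pi_cf_c(x)\,a_c(x)^k\Big].$$
By construction, this vanishes for odd $k\le2m-3$. The even orders cancel in $p^\varepsilon-p^{-\varepsilon}$. Taylor's theorem now gives
$$|p^\varepsilon-p^{-\varepsilon}|\lesssim\varepsilon^{2m-1}\,\mathbf 1_I(x)\,e^{K|y|}\varphi(y).\tag{7}$$
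The $\chi^2$ divergence is thus $O(\varepsilon^{4m-2})$. Taking $\varepsilon=n^{-1/(4m-2)}$ proves (a). With $m=C$, it also proves the lower bound in (b), for $I$ and for every nondegenerate compact subinterval of $I$.

**Upper bound in (b).** The $f_c$ are distinct Gaussian densities. By (E), the $2^C$ subset sums of the $\pi_cf_c$ are distinct analytic functions. Shrink $I$ so that its length is at most one and any two subset sums differ by at least some $\gamma>0$ throughout $I$.

Let $\mathrm{He}_k$ be the Hermite polynomial satisfying $\mathbb E\,\mathrm{He}_k(z+\xi)=z^k$. For $P\in\mathcal P_I$ and $0\le k\le2C-2$, define
$$M_k^P(x)=\mathbb E\big[\mathbf 1\{X_1\le x\}\,\mathrm{He}_k(X_2)\big]=\sum_c\pi_c\int_{-\infty}^{T_c^{-1}(x)}z^kf_c(z)\,dz .$$
Let $P,P'\in\mathcal P_I$, and put $\delta=\max_k\|M_k^P-M_k^{P'}\|$. We claim that
$$D(P,P')\lesssim\delta^{1/(2C-1)}.\tag{8}$$

Fix $x\in I$, and let $z_c,z_c'\in I$ be its preimages under the class-$c$ maps of $P$ and $P'$. Put
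$$g(z)=\sum_c\pi_cf_c(z)\big(\mathbf 1\{z\le z_c\}-\mathbf 1\{z\le z_c'\}\big).$$
The moments of $g$ up to order $2C-2$ are at most $\delta$ in absolute value.

The $2C$ breakpoints determine at most $2C-1$ bounded intervals, and $g$ vanishes outside their union. On each interval, $g$ is a difference of two subset sums. It is therefore either zero there, or of constant sign with $|g|\ge\gamma$.

Hence there is a monic polynomial $Q$ of degree at most $2C-2$, with all roots in $I$, such that $Qg$ does not change sign. Its coefficients are bounded in terms of $I$ and $C$. Between $z_c$ and $z_c'$ the two subsets differ, so
$$\delta\gtrsim\Big|\int Qg\Big|\ge\gamma\,\Big|\int_{z_c}^{z_c'}|Q|\Big|\gtrsim|z_c-z_c'|^{2C-1}.$$
The last step holds because at least half of the interval lies at distance at least $|z_c-z'_c|/(8C)$ from every root of $Q$.

Finally, $|G_c(x,y)-G_c'(x,y)|\le\|f_c\|\,|z_c-z_c'|$ for $x\in I$, and the difference is zero for $x\notin I$. This proves (8).

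Let $\hat M_k$ be the empirical version of $M_k^P$. Symmetrize, sort the sample by $X_1$, and apply Doob's maximal inequality to the partial sums. This gives $\mathbb E\|\hat M_k-M_k^P\|=O(n^{-1/2})$. The bound is uniform over $\mathcal P_I$, because the law of $X_2$ is fixed.

Choose $\hat P\in\mathcal P_I$ to minimize $\max_k\|M_k^{\hat P}-\hat M_k\|$ to within $1/n$. By (8) and Jensen's inequality, $\mathbb E\,D(\hat P,P)\lesssim n^{-1/(4C-2)}$. ∎
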